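# Simplifying Kernel Optimal Transport Bounds with Density Pullback

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel Functional Flow Matching pairs prior and data functions by entropic optimal transport (OT) under a kernel cost. Xu, Markovich, Barancikova and Sun support this pairing with a uniform bound, an error decomposition against quadratic-cost OT, and a discretization theorem with a Sobolev rate. Their proofs of the last two results build couplings by block approximation and by gluing regular conditional distributions. We replace both constructions with one substitution: a plan of finite entropy has a density, and composing that density with the discretization map gives a plan for the original marginals with the same entropy. The resulting lemma needs only a change of variables and Jensen's inequality. Discretization invariance follows from it by one pointwise estimate, and the error decomposition follows by rounding one marginal to a finite set. We recover all three theorems and their end-to-end corollary at full strength, with the same or smaller constants.

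## 1 Introduction

Functional Flow Matching [1] learns to transport a Gaussian measure to a distribution of functions. Xu et al. [2] choose its training pairs by entropic OT with a kernel cost. Because the computation uses finitely many Fourier modes, they compare the truncated problem with the continuum problem (their Theorem 3), and the continuum problem with quadratic-cost OT (their Theorem 2). These comparisons combine into their end-to-end bound (their Corollary 1).

Both comparisons require a plan between coarse marginals to be lifted to a plan between the original marginals, with control of its entropy. For Fourier truncation, the proof in [2] disintegrates both marginals along the fibres of the projection and glues the conditional laws to an optimal coarse plan. It then identifies the density of the glued plan and applies the chain rule for relative entropy. For the comparison with quadratic-cost OT, it builds a second plan out of blocks.

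Neither construction is needed. If the coarse plan has density $r(u,v)$ and the coarsening maps are $p$ and $q$, we *define* the lifted plan by the density $r(p(x),q(y))$. Its marginals, cost and entropy can then be read off by substitution. This formula appears in [2] as a property of the glued plan. Taking it as the starting point removes the steps that led to it, and lets one argument serve both theorems. Our contributions are as follows:

1. We prove a transfer lemma for entropic OT in two short steps. It uses no topology, minimizer, disintegration or duality (Lemma 1).
2. We deduce discretization invariance, the error decomposition and the end-to-end bound. Since [2] does not single out one main theorem, we also include its elementary boundedness theorem. No result of [2] or of OT theory is assumed.
3. We halve the entropic and covering terms of the error decomposition, show that truncation can only lower the entropic value, and show that the discretization constant is optimal.

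## 2 Background

Products of measurable spaces carry the product $\sigma$-algebra. All costs and kernels are measurable, and $\rho\lambda$ denotes the measure with density $\rho$ with respect to $\lambda$.

### 2.1 Entropic Optimal Transport

For probability spaces $(\mathcal X,\mu)$ and $(\mathcal Y,\nu)$, let $\Pi(\mu,\nu)$ be the set of couplings, also called plans. For a bounded cost $c$ and $\varepsilon>0$, put

$$
\mathsf{OT}_{c,\varepsilon}(\mu,\nu):=\inf_{\pi\in\Pi(\mu,\nu)}\Big[\int c\,d\pi+\varepsilon\,\mathrm{KL}(\pi\,\|\,\mu\otimes\nu)\Big]. \tag{1}
$$

Here $\mathrm{KL}(\rho\lambda\|\lambda)=\int\rho\log\rho\,d\lambda\ge0$, and $\mathrm{KL}=+\infty$ when there is no density. Thus only plans with a density matter in (1). By Tonelli's theorem, a measurable $\rho\ge0$ is the density of a plan exactly when

$$
\int\rho(x,y)\,d\nu(y)=1\ \text{ for $\mu$-a.e. }x,\qquad \int\rho(x,y)\,d\mu(x)=1\ \text{ for $\nu$-a.e. }y. \tag{2}
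$$

On a metric space $(\mathcal X,\mathsf d)$, quadratic-cost OT is $\mathcal W(\mu,\nu):=\inf_{\pi\in\Pi(\mu,\nu)}\int\mathsf d^2\,d\pi$. We write $\mathcal N(\delta)$ for the least number of closed $\delta$-balls that cover $\mathcal X$.

### 2.2 Kernel Costs

A symmetric positive-definite kernel $\kappa$ with feature map $\phi$ defines the cost

$$
c_\kappa(x,y):=\|\phi(x)-\phi(y)\|^2=\kappa(x,x)+\kappa(y,y)-2\kappa(x,y).
$$

We abbreviate $\mathsf{OT}_{c_\kappa,\varepsilon}$ to $\mathsf{OT}_{\kappa,\varepsilon}$. The Hilbert Sinkhorn divergence [3] is

$$
S_{\kappa,\varepsilon}(\mu,\nu):=\mathsf{OT}_{\kappa,\varepsilon}(\mu,\nu)-\tfrac12\mathsf{OT}_{\kappa,\varepsilon}(\mu,\mu)-\tfrac12\mathsf{OT}_{\kappa,\varepsilon}(\nu,\nu).
$$

### 2.3 Sobolev Space and Fourier Truncation

We keep the conventions of [2]. On a bounded periodic domain $\Omega\subset\mathbb R^d$,

$$
\|f\|_{H^s}^2=\sum_{n\in\mathbb Z^d}(1+|n|^2)^s|\hat f_n|^2 .
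$$

The projection $P_N$ retains the modes with $|n|^2\le N^{2/d}$. For $\sigma>0$, the Sobolev-RBF kernel is $\exp(-\|f-g\|_{H^k}^2/2\sigma^2)$, and $\mathsf{KOT}^{(k)}_\varepsilon$ denotes $\mathsf{OT}_{\kappa,\varepsilon}$ for this kernel.

## 3 Kernel Optimal Transport with Density Pullback

### 3.1 Coupling with Pulled-Back Densities

Our one tool says that a pointwise comparison of costs passes unchanged to the entropic values, even when the two problems live on different spaces.

**Lemma 1 (Transfer).** *Let $(\mathcal X,\mu)$ and $(\mathcal Y,\nu)$ be probability spaces, and let $p:\mathcal X\to\mathcal X'$ and $q:\mathcal Y\to\mathcal Y'$ be measurable maps into measurable spaces. Let $c$ and $c'$ be bounded costs on $\mathcal X\times\mathcal Y$ and $\mathcal X'\times\mathcal Y'$ with*

$$
a\le c(x,y)-c'(p(x),q(y))\le b\qquad\text{for all }x,y.
$$

*Then, for every $\varepsilon>0$,*

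$$
a\le\mathsf{OT}_{c,\varepsilon}(\mu,\nu)-\mathsf{OT}_{c',\varepsilon}(p_\#\mu,q_\#\nu)\le b.
$$

**How the lemma is used.** For discretization invariance, both maps are $P_N$. For the error decomposition, $p$ rounds to a finite net and $q$ is the identity.

### 3.2 Theoretical Results

The results are numbered as in [2], and all proofs are in Appendix A.

**Theorem 1 (Well-posedness and uniform boundedness).** *Let $\kappa$ be a symmetric positive-definite kernel on a measurable space, for example a real Banach space, with $B_\kappa:=\sup_x\kappa(x,x)<\infty$. Then $0\le c_\kappa\le4B_\kappa$. For all probability measures $\mu,\nu$ and all $\varepsilon>0$,*

$$
|S_{\kappa,\varepsilon}(\mu,\nu)|\le4B_\kappa .
$$

The bound on the divergence in [2] is $8B_\kappa$.

**Theorem 2 (Error decomposition).** *Let $(\mathcal X,\mathsf d)$ be a compact, or merely totally bounded, metric space of diameter $M$. Let $\kappa$ be a bounded positive-definite kernel on $\mathcal X$, and put $\Delta_\kappa:=\sup|c_\kappa-\mathsf d^2|$. For all $\mu,\nu\in\mathcal P(\mathcal X)$ and all $\varepsilon,\delta>0$,*

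$$
-\Delta_\kappa\le\mathsf{OT}_{\kappa,\varepsilon}(\mu,\nu)-\mathcal W(\mu,\nu)\le\Delta_\kappa+\varepsilon\log\mathcal N(\delta)+4M\delta .
$$

This implies the bound $\Delta_\kappa+2\varepsilon\log\mathcal N(\delta)+8M\delta$ on the absolute difference stated in [2].

**Theorem 3 (Discretization invariance).** *Let $\alpha>k\ge0$, and give $\mathcal X:=\{f:\|f\|_{H^\alpha}\le R\}$ the $H^k$ metric. For $\mu,\nu\in\mathcal P(\mathcal X)$ and $N\ge1$, let $\mu_N,\nu_N$ be their images under $P_N$. For every $\varepsilon>0$,*

$$
0\le\mathsf{KOT}^{(k)}_\varepsilon(\mu,\nu)-\mathsf{KOT}^{(k)}_\varepsilon(\mu_N,\nu_N)\le\eta_N:=\frac{4R^2}{\sigma^2}N^{-2(\alpha-k)/d}.
$$

In [2], the absolute difference is bounded by the same $\eta_N$. Knowing its sign puts the discretization error and the entropic error on opposite sides of the combined estimate.

**Corollary 1 (End-to-end bound).** *In the setting of Theorem 3, take $\mathcal W$, $M$ and $\mathcal N$ in the $H^k$ metric, and let $\Delta_{\mathrm{RBF}}$ be $\Delta_\kappa$ for the Sobolev-RBF kernel. Then $\Delta_{\mathrm{RBF}}\le\max(2,M^2)$, and for all $\varepsilon,\delta>0$,*

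$$
-\Delta_{\mathrm{RBF}}-\eta_N\le\mathsf{KOT}^{(k)}_\varepsilon(\mu_N,\nu_N)-\mathcal W(\mu,\nu)\le\Delta_{\mathrm{RBF}}+\varepsilon\log\mathcal N(\delta)+4M\delta .
$$

## 4 Examples

**The constant in Theorem 1 is attained.** On $\mathbb R$, take $\kappa(x,y)=\operatorname{sgn}(x)\operatorname{sgn}(y)$ and point masses at $1$ and $-1$. Then $B_\kappa=1$ and $S_{\kappa,\varepsilon}=4$.

**The entropic coefficient in Theorem 2 is optimal.** Let $\mathcal X$ consist of $m\ge2$ orthonormal vectors, let $\kappa$ be the linear kernel, and let $\mu=\nu$ be uniform. Then $\Delta_\kappa=\mathcal W=0$. The probability measure proportional to $e^{-c_\kappa/\varepsilon}\mu\otimes\nu$ minimizes the objective in (1) over all probability measures, and it has uniform marginals. Hence

$$
\mathsf{OT}_{\kappa,\varepsilon}(\mu,\nu)=\varepsilon\log m-\varepsilon\log\big(1+(m-1)e^{-2/\varepsilon}\big).
$$

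Taking $\delta=\varepsilon^2\to0$ rules out any coefficient below $1$ in front of $\varepsilon\log\mathcal N(\delta)$.

**The rate and constant in Theorem 3 are optimal.** Put $j=\lfloor N^{1/d}\rfloor+1$. Choose a real function $f$ with frequencies $\pm(j,0,\dots,0)$ and $\|f\|_{H^\alpha}=R$, and let $\mu,\nu$ be the point masses at $f$ and $-f$. Both project to the point mass at $0$, so the difference in Theorem 3 equals

$$
2-2\exp\big(-2R^2\sigma^{-2}(1+j^2)^{-(\alpha-k)}\big)=(1+o(1))\,\eta_N\qquad(N\to\infty).
$$

**Pullback works where gluing is impossible.** We use the classical partition of $[0,1]$ into two sets $\mathcal X,\mathcal Y$ of outer measure one, each carrying the trace of Lebesgue measure. Let $p,q$ be their inclusions into $[0,1]$, and let $c'(u,v)=\mathbf 1_{u\ne v}$ and $c=1$. Lemma 1 applies with $a=b=0$. At $\varepsilon=0$, however, the two values are $1$ and $0$, because the diagonal plan has no lift. Gluing seeks to lift every plan, which requires assumptions on the spaces. The entropic problem only requires lifting plans with a density, and this is the source of the simplification.

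## 5 Related Work

**Lifting plans.** That relative entropy decreases under a map, and is preserved when the density factors through that map, goes back to Kullback and Leibler [4]. Lemma 1 applies this principle to plans. We do not claim its case $a=b=0$ as a new fact on Polish spaces. Li et al. [3] state it for kernel feature maps, Steps 4 and 5 of the discretization proof in [2] contain it, and we recall an identity of this type in the duality-based analysis of Groppe and Hundrieser [5]. Baptista, Hosseini and Hsu [6, Proposition 3.2] show that, under absolute continuity, having a density that factors through a map is equivalent to keeping the reference conditionals on its fibres. On Polish spaces, our lifted plan is therefore the same measure as the glued one.

Eckstein and Nutz [7] compare problems with different marginals through *shadows*, which are built by gluing. They also use the idea of trading a change of marginals for a change of cost. Applied directly to Fourier truncation, their Lipschitz estimate [7, Theorem 3.7] gives the rate $N^{-(\alpha-k)/d}$, which has half the exponent in Theorem 3.

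**Entropic bias.** Block approximation is due to Carlier, Duval, Peyré and Schmitzer [8], and Genevay et al. [9] used it to bound the entropic bias. Carlier, Pegon and Tamanini [10, Proposition 3.1] already pay for the entropy of only one marginal. Eckstein and Nutz [11, Lemma 2.3 and Theorem 3.3] quantize only one marginal and bound the resulting density by the reciprocal weights. We take that idea from them and replace their double shadow with Lemma 1. Table 1 compares the arguments.

*Table 1: Ingredients beyond the estimates on the cost.*

| Result | Proof | Ingredients |
|---|---|---|
| Discretization | [2] | Entropic minimizers, two disintegrations, a glued plan, identification of its density, chain rule, data processing |
| Discretization | Here | Lemma 1 (substitution and Jensen's inequality) |
| Entropic bias | [2], [10] | An optimal plan, conditional measures on cells of both marginals, a block plan, computation of its density, discrete entropy bound |
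| Entropic bias | [11] | An optimal plan, two shadows built from disintegrated optimal couplings, data processing for Markov kernels, discrete entropy bound |
| Entropic bias | Here | The substitution step of Lemma 1, discrete entropy bound |

## 6 Conclusion and Limitations

The two approximation theorems of [2] are applications of one comparison between entropic problems. Working with densities reduces that comparison to a substitution in one direction and Jensen's inequality in the other.

**Limitations.** The ingredients are classical, and the contribution is the shorter route through them. The saving is largest for Theorem 3. It is smaller for Theorem 2, where block approximation is already elementary and the improved constants could also be obtained by the methods of [10, 11]. Our proof of Theorem 1 is that of [2] with a tighter last step. We do not claim that the term $4M\delta$ is optimal. As in [2], the bounds concern transport values and do not address the quality of generated samples.

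## Appendix A: Technical Proofs

### A.1 Proof of the Transfer Lemma (Lemma 1)

**Notation.** Put $\mu'=p_\#\mu$, $\nu'=q_\#\nu$ and $F(x,y)=(p(x),q(y))$. Then $F$ pushes $\lambda:=\mu\otimes\nu$ to $\lambda':=\mu'\otimes\nu'$. Let $J$ and $J'$ be the objectives in (1) for the two problems.

**Step 1: Pull back.** Let $r\lambda'\in\Pi(\mu',\nu')$. By (2),

$$
\int r(p(x),q(y))\,d\nu(y)=\int r(p(x),v)\,d\nu'(v)=1\qquad\text{for $\mu$-a.e. }x,
$$

and likewise in the other variable. So $\pi:=(r\circ F)\lambda$ belongs to $\Pi(\mu,\nu)$. Since $c\le c'\circ F+b$, a change of variables gives

$$
J(\pi)\le b+\int(c'r+\varepsilon\,r\log r)\circ F\,d\lambda=b+J'(r\lambda').
$$

**Step 2: Push forward.** Let $\pi=\rho\lambda\in\Pi(\mu,\nu)$, and write $\mathbb E_\lambda[\rho\mid F]=r\circ F$. By the definition of conditional expectation, the plan $F_\#\pi\in\Pi(\mu',\nu')$ equals $r\lambda'$. Since $c\ge c'\circ F+a$, Jensen's inequality for $t\log t$ gives

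$$
J(\pi)\ge a+\int(c'r+\varepsilon\,r\log r)\circ F\,d\lambda=a+J'(r\lambda').
$$

Taking infima in the two steps proves the two inequalities. ∎

### A.2 Proof of Uniform Boundedness (Theorem 1)

Since $\|\phi(x)\|^2=\kappa(x,x)\le B_\kappa$, we have $0\le c_\kappa\le4B_\kappa$. The objective in (1) is nonnegative, and it is at most $4B_\kappa$ at the product plan. Thus $S_{\kappa,\varepsilon}$ is a number in $[0,4B_\kappa]$ minus the average of two such numbers. ∎

### A.3 Proof of the Error Decomposition (Theorem 2)

The lower bound follows from $c_\kappa\ge\mathsf d^2-\Delta_\kappa$ and $\mathrm{KL}\ge0$.

For the upper bound, list the centres of a cover by $\mathcal N(\delta)$ closed $\delta$-balls, and let $p(x)$ be the first centre within distance $\delta$ of $x$. This map is Borel, and factoring the difference of squares gives

$$
|\mathsf d(x,y)^2-\mathsf d(p(x),y)^2|\le2M\delta. \tag{3}
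$$

Take any $\pi\in\Pi(\mu,\nu)$ and put $\gamma:=(p\times\mathrm{id})_\#\pi\in\Pi(p_\#\mu,\nu)$. Let $z$ range over the centres with $w_z:=\mu(p^{-1}\{z\})>0$. Since $\gamma(\{z\}\times E)\le\nu(E)$ for every Borel set $E$, the plan $\gamma$ has a density with respect to $p_\#\mu\otimes\nu$ that is at most $1/w_z$ on $\{z\}\times\mathcal X$. Using this and the concavity of the logarithm,

$$
\mathrm{KL}(\gamma\,\|\,p_\#\mu\otimes\nu)\le\sum_z w_z\log\frac1{w_z}\le\log\mathcal N(\delta).
$$

By (3), Lemma 1 applies with $q=\mathrm{id}$, $c=c_\kappa$, $c'=\mathsf d^2$ and $b=-a=\Delta_\kappa+2M\delta$. Testing the coarse problem with $\gamma$ and using (3) again,

$$
\begin{aligned}
\mathsf{OT}_{\kappa,\varepsilon}(\mu,\nu)&\le\int\mathsf d^2\,d\gamma+\varepsilon\log\mathcal N(\delta)+\Delta_\kappa+2M\delta\\
&\le\int\mathsf d^2\,d\pi+\varepsilon\log\mathcal N(\delta)+\Delta_\kappa+4M\delta .
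\end{aligned}
$$

Take the infimum over $\pi$. ∎

### A.4 Proof of Discretization Invariance (Theorem 3)

The cost is $c(f,g)=u(\|f-g\|_{H^k}^2)$, where $u(s)=2-2e^{-s/(2\sigma^2)}$ satisfies $0\le u'\le\sigma^{-2}$ on $[0,\infty)$. For $f,g\in\mathcal X$ we have $\|f-g\|_{H^\alpha}\le2R$, so

$$
\begin{aligned}
0\le c(f,g)-c(P_Nf,P_Ng)&\le\sigma^{-2}\sum_{|n|^2>N^{2/d}}(1+|n|^2)^k|\hat f_n-\hat g_n|^2\\
&\le\sigma^{-2}N^{-2(\alpha-k)/d}\,\|f-g\|_{H^\alpha}^2\le\eta_N .
\end{aligned}
$$

Apply Lemma 1 with $p=q=P_N$, $c'=c$, $a=0$ and $b=\eta_N$. ∎

### A.5 Proof of the End-to-End Bound (Corollary 1)

The tail estimate in A.4, with $g=0$, shows that $\mathcal X$ lies within $H^k$-distance $RN^{-(\alpha-k)/d}$ of the bounded finite-dimensional set $P_N\mathcal X$, for every $N$. So $\mathcal X$ is totally bounded and Theorem 2 applies. Subtract the difference bounded in Theorem 3 from the one bounded in Theorem 2. Finally, $c\in[0,2]$ and $\mathsf d^2\in[0,M^2]$ give $\Delta_{\mathrm{RBF}}\le\max(2,M^2)$. ∎
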